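\documentclass[preprint,12pt]{elsarticle}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{coro}[thm]{Corollary}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cor}{cor}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}
\newcommand{\tod}{\stackrel{\mathcal D}{\longrightarrow}}
\journal{}

\begin{document}
\begin{frontmatter}
\title{A short proof of the fixed domain asymptotics of maximum likelihood for a bivariate Gaussian process}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Velandia, Bachoc, Bevilacqua, Gendre and Loubes showed that, in the bivariate separable exponential model on an interval, the maximum likelihood estimator of the microergodic parameters is strongly consistent and asymptotically normal. We derive both results from one deterministic inequality. It rests on the fact that the log-likelihood is that of an independent Gaussian sample, plus a remainder whose Lipschitz constant does not grow with the sample size. The proof uses no score equation and applies to any triangular array of distinct observation points.
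\end{abstract}
\end{frontmatter}

\section{Introduction}

The covariance of a Gaussian process is commonly fitted by maximum likelihood within a parametric family. How the maximum likelihood estimator (MLE) behaves in large samples depends on where the additional observations are taken. If the domain grows with the sample, the usual likelihood theory holds under regularity conditions \cite{MM}. If the domain is fixed, distinct parameters may define equivalent Gaussian measures. One can then hope to recover only the microergodic parameters, those whose distinct values force the measures to be orthogonal \cite{Stein}.

For a real-valued process on an interval with covariance $\sigma^2e^{-\theta|s-t|}$, Ying \cite{Ying} proved that the MLE of $\theta\sigma^2$ is strongly consistent and asymptotically normal. The Mat\'ern family in dimension at most three is treated in \cite{Zhang,DZM,WL} with the range held fixed. Kaufman and Shaby \cite{KS} pass to an estimated range by a short monotonicity argument, which takes the fixed range theorems as input and leaves the variance unconstrained. A survey is given in \cite{Bachoc}, and a general theory for real-valued fields is developed in the recent preprints \cite{C1,C2}.

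For bivariate processes, the estimation of the correlation between the components is studied in \cite{PZ} when the spatial correlation is known, and in \cite{BVV} on increasing domains. Conditions for the equivalence of bivariate Mat\'ern measures appear in \cite{ZC}. Velandia et al.\ \cite{V} extended Ying's theorem to the bivariate separable exponential model, and theirs is the only proof of this extension that we know. Building on several estimates from \cite{Ying}, they expand the score functions, bound the cross terms between the two components by moment computations, and solve the resulting equations in three cases.

Here we prove their consistency and normality theorems \cite[Theorems 3.2 and 4.2]{V} without these steps. We compare the likelihood at the MLE with its value at one other point. Taking this point to have the true microergodic parameters gives consistency. Taking it to be a sample covariance matrix, or a linear image of one, shows that the microergodic part of the MLE is within $O(1/n)$ of that matrix. The ordinary central limit theorem then finishes the proof.

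The ingredients are familiar. The Markov factorization of the likelihood is used in \cite{Ying,V}, and we write it in the symmetric form known from Mehler's kernel. The rescaled quadratic form that we differentiate is the one shown to be monotone in \cite{KS}. The stability of a minimum with quadratic growth under a Lipschitz perturbation is a standard principle of optimization \cite[Section 4.4]{BS}. What we add is a pathwise bound that makes this principle applicable, together with a choice of comparison point that works on the boundary of the parameter set.

Section \ref{sec:equiv} introduces the model and two lemmas, whose proofs are in the appendix, and recovers the equivalence criterion of \cite{V} as a by-product. Section \ref{sec:cons} contains the basic inequality and the consistency theorem. Section \ref{sec:norm} gives the limit laws, and Section \ref{sec:concl} comments on the assumptions.

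\section{Equivalence of Gaussian measures}\label{sec:equiv}

We write $|B|$ for the determinant of a matrix $B$, $\otimes$ for the Kronecker product, and $\|\cdot\|$ for the Euclidean norm and the associated operator norm. Let $\psi=(\theta,\sigma_1^2,\sigma_2^2,\rho)$, with $\theta,\sigma_1,\sigma_2>0$ and $|\rho|<1$. Under $P_\psi$, the process $Z=(Z_1,Z_2)^\top$ on $[0,1]$ is centered and Gaussian, with
\[
\mathbb E\big[Z(s)Z(t)^\top\big]=e^{-\theta|s-t|}A,
\qquad
A=\begin{pmatrix}\sigma_1^2&\rho\sigma_1\sigma_2\\ \rho\sigma_1\sigma_2&\sigma_2^2\end{pmatrix}.
\]
It can be realized as $e^{-\theta s}A^{1/2}W(e^{2\theta s})$, where $W$ is a planar Brownian motion. We therefore work on the space of continuous paths, where $\|Z\|_\infty=\sup_s\|Z(s)\|$ is finite.

For each $n\ge2$ we observe $Z$ at deterministic points $0\le s_1<\dots<s_n\le1$, which may depend on $n$ in any way. Let $X$ be the $n\times2$ matrix with rows $Z(s_i)^\top$, let $R_\theta=[e^{-\theta|s_i-s_j|}]_{1\le i,j\le n}$, and put
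\[
M=\theta A,\qquad \Omega_\theta=\theta R_\theta^{-1},\qquad Q_n(\theta)=X^\top\Omega_\theta X.
\]
We identify $\psi$ with the pair $(\theta,M)$ through the relations
\[
\theta\sigma_k^2=M_{kk},\qquad \rho=\cor(M):=M_{12}/\sqrt{M_{11}M_{22}}.
\]
The stacked columns of $X$ have covariance $A\otimes R_\theta=M\otimes\Omega_\theta^{-1}$. Up to the constant $2n\log(2\pi)$, minus twice the log-likelihood is thus
\begin{equation}\label{eq:lik}
l_n(\theta,M)=n\log|M|+\tr\big[M^{-1}Q_n(\theta)\big]-2\log|\Omega_\theta|.
\end{equation}
The first lemma shows that, for fixed $M$, the influence of $\theta$ stays bounded as $n$ grows.

\begin{lem}\label{lem:lip}
For each $b>0$ there is a constant $C_b$ such that, for all $n$, all observation points, all continuous paths and all $\theta\in(0,b]$,
\[
\Big\|\frac{d}{d\theta}Q_n(\theta)\Big\|\le C_b\|Z\|_\infty^2,
\qquad
\frac1\theta\le\frac{d}{d\theta}\log|\Omega_\theta|\le\frac1\theta+2.
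\]
\end{lem}

The true parameter is denoted by $\psi_0=(\theta_0,\sigma_{01}^2,\sigma_{02}^2,\rho_0)$, with matrices $A_0$ and $M_0=\theta_0A_0$. Unless stated otherwise, probabilities refer to $P_{\psi_0}$. We set
\[
S_n=Q_n(\theta_0)/n.
\]

\begin{lem}\label{lem:wishart}
For each $n$ we have $S_n=n^{-1}\sum_{i=1}^nY_{i,n}Y_{i,n}^\top$, where $Y_{1,n},\dots,Y_{n,n}$ are independent $\mathcal N(0,M_0)$ vectors. Moreover, $S_n\to M_0$ almost surely.
\end{lem}

These lemmas already identify $M$ as the microergodic parameter. The following corollary corresponds to \cite[Lemma 2.1]{V} and is not used later.

\begin{coro}
The measures $P_\psi$ and $P_{\psi_0}$ are equivalent if $M=M_0$, and orthogonal otherwise.
\end{coro}

\begin{proof}
Take nested sets of observation points with dense union, so that the observations generate the $\sigma$-algebra of $Z$. By the two lemmas, $Q_n(1)/n$ tends almost surely to $M_0$ under $P_{\psi_0}$, and likewise to $M$ under $P_\psi$. This gives orthogonality when $M\ne M_0$. When $M=M_0$, \eqref{eq:lik} and Lemma \ref{lem:lip} show that the log-likelihood ratios are bounded in $n$ on every path. The singular part of either measure with respect to the other is carried by the set where the corresponding likelihood ratios are unbounded \cite[Section 4.3]{Durrett}, so it vanishes.
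\end{proof}

\section{Consistency of the maximum likelihood estimator}\label{sec:cons}

From now on the parameter set is a box
\[
J=[a_\theta,b_\theta]\times[a_{\sigma_1},b_{\sigma_1}]\times[a_{\sigma_2},b_{\sigma_2}]\times[a_\rho,b_\rho]\subset(0,\infty)^3\times(-1,1)
\]
containing $\psi_0$, possibly on its boundary. An interval reduced to a point represents a known parameter. Since $l_n$ is continuous and $J$ is compact, $l_n$ attains its minimum on $J$ for every $n$ and every path. The MLE $\hat\psi=(\hat\theta,\hat\sigma_1^2,\hat\sigma_2^2,\hat\rho)$ is any measurable choice of minimizer. Its matrix $\hat M$ belongs to
\[
\mathcal M=\{\theta A:\psi\in J\},
\]
a compact set of positive definite matrices. Both theorems will follow from the next inequality.

\begin{lem}\label{lem:basic}
There are constants $c,C>0$, depending only on $J$, such that with $K=C(1+\|Z\|_\infty^2)$ we have, for every $n$, every path and every $T\in\mathcal M$,
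\begin{equation}\label{eq:basic}
c\,\|\hat M-T\|^2\le\frac Kn\,\|\hat M-T\|+\tr\big[(T^{-1}-\hat M^{-1})(S_n-T)\big].
\end{equation}
\end{lem}

\begin{proof}
We first choose a value of $\theta$ to go with $T$. For $M\in\mathcal M$, the pair $(\theta,M)$ belongs to $J$ exactly when $\theta$ lies in the nonempty interval
\[
I(M)=\Big[\max\Big(a_\theta,\frac{M_{11}}{b_{\sigma_1}},\frac{M_{22}}{b_{\sigma_2}}\Big),\ \min\Big(b_\theta,\frac{M_{11}}{a_{\sigma_1}},\frac{M_{22}}{a_{\sigma_2}}\Big)\Big].
\]
Its endpoints are Lipschitz in $M$, with constant $L=1/\min(a_{\sigma_1},a_{\sigma_2})$. As $\hat\theta\in I(\hat M)$, the point $\theta^*$ of $I(T)$ nearest to $\hat\theta$ satisfies $|\theta^*-\hat\theta|\le L\|\hat M-T\|$.

Next let $F(M,S)=\log|M|+\tr(M^{-1}S)$. By \eqref{eq:lik},
\[
l_n(\theta,M)=nF(M,S_n)+r_n(\theta,M),
\]
where
\[
r_n(\theta,M)=\tr\big[M^{-1}\big(Q_n(\theta)-Q_n(\theta_0)\big)\big]-2\log|\Omega_\theta|.
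\]
Inversion is bounded on $\mathcal M$, and it is Lipschitz there because $M^{-1}-T^{-1}=M^{-1}(T-M)T^{-1}$. By Lemma \ref{lem:lip}, $r_n$ is therefore Lipschitz on $[a_\theta,b_\theta]\times\mathcal M$ with constant $C'(1+\|Z\|_\infty^2)$, where $C'$ depends only on $J$. Since $l_n(\hat\theta,\hat M)\le l_n(\theta^*,T)$, we get, with $C=C'(1+L)$,
\begin{equation}\label{eq:compare}
F(\hat M,S_n)-F(T,S_n)\le\frac{r_n(\theta^*,T)-r_n(\hat\theta,\hat M)}n\le\frac Kn\,\|\hat M-T\|.
\end{equation}

Finally, let $\lambda_1,\lambda_2>0$ be the eigenvalues of $\hat M^{-1/2}T\hat M^{-1/2}$. The left side of \eqref{eq:compare} equals
\[
\sum_{j=1}^2(\lambda_j-1-\log\lambda_j)-\tr\big[(T^{-1}-\hat M^{-1})(S_n-T)\big].
\]
By compactness, $\lambda_j\le\Lambda$ for some $\Lambda\ge1$ depending only on $J$. Taylor's formula gives $\lambda_j-1-\log\lambda_j\ge(\lambda_j-1)^2/(2\Lambda^2)$. Since $\|\hat M-T\|\le\|\hat M\|\max_j|\lambda_j-1|$ and $\mathcal M$ is bounded, the sum over $j$ is at least $c\|\hat M-T\|^2$.
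\end{proof}

\begin{thm}[{\cite[Theorem 3.2]{V}}]\label{thm:cons}
Almost surely, as $n\to\infty$,
\[
\hat\theta\hat\sigma_1^2\to\theta_0\sigma_{01}^2,\qquad
\hat\theta\hat\sigma_2^2\to\theta_0\sigma_{02}^2,\qquad
\hat\rho\to\rho_0.
\]
\end{thm}

\begin{proof}
Take $T=M_0$ in \eqref{eq:basic}. The right side tends to $0$ almost surely, because $\hat M$ and $\hat M^{-1}$ are bounded and $S_n\to M_0$. Hence $\hat M\to M_0$, and the three estimators are $\hat M_{11}$, $\hat M_{22}$ and $\cor(\hat M)$.
\end{proof}

\section{Asymptotic distribution}\label{sec:norm}

Assume now that $a_\theta<\theta_0<b_\theta$. The three cases of \cite{V} are the following, where $k=1,2$.
\begin{enumerate}
\item[(i)] The variances and the correlation are known: $a_{\sigma_k}=\sigma_{0k}^2=b_{\sigma_k}$ and $a_\rho=\rho_0=b_\rho$.
\item[(ii)] Only the variances are known: $a_{\sigma_k}=\sigma_{0k}^2=b_{\sigma_k}$ and $a_\rho<\rho_0<b_\rho$.
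\item[(iii)] No parameter is known: $a_{\sigma_k}<\sigma_{0k}^2<b_{\sigma_k}$ and $a_\rho<\rho_0<b_\rho$.
\end{enumerate}
We compare $\hat M$ with the classical estimator $T_n$ of a covariance matrix of the same pattern from an independent sample:
\[
\begin{array}{lll}
\text{(i)}&T_n=t_nA_0,&t_n=\frac12\tr(A_0^{-1}S_n);\\[6pt]
\text{(ii)}&T_n=\begin{pmatrix}t_n\sigma_{01}^2&S_{n,12}\\ S_{n,12}&t_n\sigma_{02}^2\end{pmatrix},\quad&t_n=\frac12\big(S_{n,11}/\sigma_{01}^2+S_{n,22}/\sigma_{02}^2\big);\\[14pt]
\text{(iii)}&T_n=S_n,&t_n=\theta_0.
\end{array}
\]

\begin{lem}\label{lem:close}
In each case, $\|\hat M-T_n\|=O(1/n)$ almost surely.
\end{lem}

\begin{proof}
We have $\tr[M^{-1}(S_n-T_n)]=0$ for every $M\in\mathcal M$. In case (i) this holds because $M^{-1}$ is a multiple of $A_0^{-1}$. In case (ii) it holds because $S_n-T_n$ is diagonal and the diagonal of $M^{-1}$ is a multiple of $(\sigma_{01}^{-2},\sigma_{02}^{-2})$. In case (iii), $S_n-T_n=0$.

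By Lemma \ref{lem:wishart}, $(t_n,T_n)\to(\theta_0,M_0)$ almost surely. The corresponding parameter $\psi$ has the correct known coordinates, and its other coordinates converge to interior points of their intervals. Hence $T_n\in\mathcal M$ for all large $n$. For these $n$ the trace in \eqref{eq:basic} vanishes at $T=T_n$, which leaves $\|\hat M-T_n\|\le K/(cn)$.
\end{proof}

\begin{thm}[{\cite[Theorem 4.2]{V}}]\label{thm:clt}
In case (i),
\[
\sqrt n\,(\hat\theta-\theta_0)\tod\mathcal N(0,\theta_0^2).
\]
In case (ii),
\[
\sqrt n\begin{pmatrix}\hat\theta-\theta_0\\ \hat\rho-\rho_0\end{pmatrix}\tod\mathcal N(0,\Sigma_{\theta\rho}),
\qquad
\Sigma_{\theta\rho}=\begin{pmatrix}\theta_0^2(1+\rho_0^2)&\theta_0\rho_0(1-\rho_0^2)\\ \theta_0\rho_0(1-\rho_0^2)&(1-\rho_0^2)^2\end{pmatrix}.
\]
In case (iii),
\[
\sqrt n\,\big(\hat\theta\hat\sigma_1^2-\theta_0\sigma_{01}^2,\ \hat\theta\hat\sigma_2^2-\theta_0\sigma_{02}^2,\ \hat\rho-\rho_0\big)^\top\tod\mathcal N(0,\Sigma_f),
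\]
where
\[
\Sigma_f=\begin{pmatrix}
2\theta_0^2\sigma_{01}^4&2\theta_0^2\rho_0^2\sigma_{01}^2\sigma_{02}^2&\theta_0\sigma_{01}^2\rho_0(1-\rho_0^2)\\
2\theta_0^2\rho_0^2\sigma_{01}^2\sigma_{02}^2&2\theta_0^2\sigma_{02}^4&\theta_0\sigma_{02}^2\rho_0(1-\rho_0^2)\\
\theta_0\sigma_{01}^2\rho_0(1-\rho_0^2)&\theta_0\sigma_{02}^2\rho_0(1-\rho_0^2)&(1-\rho_0^2)^2
\end{pmatrix}.
\]
\end{thm}

\begin{proof}
All the estimators in the statement are smooth functions of $\hat M$; in cases (i) and (ii), $\hat\theta=\hat M_{11}/\sigma_{01}^2$. By Lemma \ref{lem:close} and Slutsky's lemma, we may replace $\hat M$ by $T_n$.

In case (i), $2nt_n/\theta_0=\sum_iY_{i,n}^\top M_0^{-1}Y_{i,n}$ has the $\chi^2_{2n}$ distribution. Hence $\sqrt n(t_n-\theta_0)\tod\mathcal N(0,\theta_0^2)$.

For the other cases, Lemma \ref{lem:wishart} and the central limit theorem give
\[
\sqrt n\,(S_n-M_0)\tod\big[\theta_0\sigma_{0k}\sigma_{0l}G_{kl}\big]_{k,l=1,2},
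\]
where $G$ is a centered symmetric Gaussian matrix. By Isserlis' formula for Gaussian fourth moments,
\[
\var G_{kk}=2,\quad \cov(G_{11},G_{22})=2\rho_0^2,\quad \cov(G_{kk},G_{12})=2\rho_0,\quad \var G_{12}=1+\rho_0^2.
\]
Put $U=(G_{11}+G_{22})/2$ and $V=G_{12}-\rho_0U$. The differential of $\cor$ at $M_0$ maps the limit matrix above to $V$. In case (ii), passing from $S_n$ to $T_n$ replaces both $G_{11}$ and $G_{22}$ by $U$, which does not change $V$. By the delta method, the limits are therefore
\[
(\theta_0U,\,V)\ \text{ in case (ii)},\qquad
(\theta_0\sigma_{01}^2G_{11},\ \theta_0\sigma_{02}^2G_{22},\ V)\ \text{ in case (iii)}.
\]
Their covariance matrices are $\Sigma_{\theta\rho}$ and $\Sigma_f$, because $\var U=\cov(G_{kk},U)=1+\rho_0^2$ and
\begin{align*}
\cov(U,V)=\cov(G_{kk},V)&=2\rho_0-\rho_0(1+\rho_0^2)=\rho_0(1-\rho_0^2),\\
\var V&=(1+\rho_0^2)-4\rho_0^2+\rho_0^2(1+\rho_0^2)=(1-\rho_0^2)^2.\qedhere
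\end{align*}
\end{proof}

\section{Concluding remarks}\label{sec:concl}

The argument gives slightly more than the theorems of \cite{V}. The observation points need not become dense, and Lemma \ref{lem:close} approximates $\hat M$ with an almost sure error of order $1/n$. The value $\rho_0=0$, which is discussed separately in \cite{V}, needs no special treatment.

The box $J$ is printed with open intervals in \cite{V}. A minimizer over an open box also minimizes $l_n$ over its closure, so it is covered by our proof whenever it exists. The intervals must however be closed for cases (i) and (ii) to make sense, and for the MLE to exist almost surely in case (iii). Indeed, \eqref{eq:lik} and Lemma \ref{lem:lip} give
\[
\frac{\partial}{\partial\theta}l_n(\theta,M)\le C''\|Z\|_\infty^2-\frac2{b_\theta}\quad\text{on }J,
\]
with $C''$ depending only on $J$. The right side is negative when $\|Z\|_\infty$ is small, an event of positive probability by the Brownian representation of $Z$. On this event the MLE lies on the boundary of $J$ for every $n$. A proof through the score equations therefore has to determine which of them hold. In the related univariate problem of \cite[Remark 4.2]{BLN}, this is done under an extra condition on the corners of the box. The choice of $\theta^*$ in Lemma \ref{lem:basic} removes the need for any such condition.

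\section*{Appendix}

\noindent\textbf{\textit{Proof of Lemma \ref{lem:lip}.}}
Let $\Delta_i=s_i-s_{i-1}$ and $u_i=\theta\Delta_i$ for $2\le i\le n$, so that $\sum_i\Delta_i\le1$. If $\varepsilon_1,\dots,\varepsilon_n$ are independent standard normal variables, the sequence defined by $\xi_1=\varepsilon_1$ and $\xi_i=e^{-u_i}\xi_{i-1}+(1-e^{-2u_i})^{1/2}\varepsilon_i$ has covariance matrix $R_\theta$. Reading off its density gives, for $x\in\mathbb R^n$,
\begin{equation}\label{eq:markov}
x^\top R_\theta^{-1}x=x_1^2+\sum_{i=2}^n\frac{(x_i-e^{-u_i}x_{i-1})^2}{1-e^{-2u_i}},
\qquad
|R_\theta|=\prod_{i=2}^n(1-e^{-2u_i}).
\end{equation}
The $i$th term of the sum equals
\[
\frac{e^{u_i}x_i^2+e^{-u_i}x_{i-1}^2-2x_ix_{i-1}}{2\sinh u_i}
=\frac{x_i^2-x_{i-1}^2}2+\frac{x_i^2+x_{i-1}^2}2\coth u_i-\frac{x_ix_{i-1}}{\sinh u_i}.
\]
The first term on the right telescopes. With $g(u)=u\coth u$ and $h(u)=u/\sinh u$, we obtain
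\[
x^\top\Omega_\theta x=\theta\,\frac{x_1^2+x_n^2}2+\sum_{i=2}^n\frac1{\Delta_i}\Big[\frac{x_i^2+x_{i-1}^2}2\,g(\theta\Delta_i)-x_ix_{i-1}\,h(\theta\Delta_i)\Big].
\]
The functions $g$ and $h$ extend to smooth even functions on $\mathbb R$. Their derivatives thus vanish at $0$, and $|g'(u)|+|h'(u)|\le\kappa u$ on $[0,b]$ for some $\kappa=\kappa(b)$. Differentiation in $\theta$ cancels the factors $1/\Delta_i$, so
\[
\Big|\frac d{d\theta}\,x^\top\Omega_\theta x\Big|\le\Big(1+\kappa\theta\sum_{i=2}^n\Delta_i\Big)\max_ix_i^2\le(1+\kappa b)\max_ix_i^2.
\]
Take $x=Xv$, where $v$ is a unit vector of $\mathbb R^2$. Then $|x_i|\le\|Z\|_\infty$ and $x^\top\Omega_\theta x=v^\top Q_n(\theta)v$. As $Q_n(\theta)$ is symmetric, the first bound follows with $C_b=1+\kappa b$.

For the second bound, \eqref{eq:markov} gives
\[
\log|\Omega_\theta|=\log\theta-\sum_{i=2}^n\log\int_0^{2\Delta_i}e^{-\theta t}\,dt.
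\]
The derivative of $-\log\int_0^{2\Delta_i}e^{-\theta t}dt$ in $\theta$ is a weighted mean of $t$ over $[0,2\Delta_i]$. These derivatives therefore add up to a number in $[0,2]$.\qed

\bigskip
\noindent\textbf{\textit{Proof of Lemma \ref{lem:wishart}.}}
Let $Y=\Omega_{\theta_0}^{1/2}X$, so that $S_n=Y^\top Y/n$. The stacked columns of $Y$ are centered Gaussian with covariance $M_0\otimes I_n$. Its rows $Y_{i,n}^\top$ are thus independent with law $\mathcal N(0,M_0)$. Each entry of $S_n-M_0$ is then an average of $n$ independent centered variables, whose common law does not depend on $n$ and has a finite fourth moment. Hence $\mathbb E\|S_n-M_0\|^4=O(n^{-2})$. The series $\sum_n\|S_n-M_0\|^4$ has finite expectation, so $S_n\to M_0$ almost surely, whatever the dependence between different values of $n$.\qed

\end{document}
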